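# Advantage Decomposition: A Phase Transition in Beta Normalization for Tabular Softmax Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Beta Normalization Policy Optimization (BNPO) divides a centered binary reward by a Beta$(\alpha,\beta)$ density, and handles $K\ge2$ rewards by normalizing each one separately. Its variance analysis leaves open whether training then finds an output that earns every reward. We determine the worst case for tabular softmax policies with exactly one such output, of initial probability at least $\varepsilon$.

For nested rewards, exact gradient flow and fixed $\alpha,\beta\in[1,2)$, there is a phase transition on the line $\alpha=\beta$, which contains the REINFORCE and GRPO normalizers. If $\alpha>\beta$, the time to reach probability $1/2$ is polynomial in $1/\varepsilon$, with exact exponent $(2-\alpha)\big(\frac{2-\beta}{\alpha-\beta}\big)^{K-1}$. If $\alpha=\beta$, it is $\exp\Theta(\varepsilon^{\alpha-2})$. If $\alpha<\beta$, the output can be lost forever.

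We also construct two non-nested rewards on which every separate normalization with bounded steps, however adaptive, needs $e^{\Omega(1/\varepsilon)}$ samples. Sorting the reward bits and taking $\alpha>\beta$ reduces this to a polynomial, using polynomially large groups.

## 1 Introduction

Reinforcement learning for language models often combines several binary rewards, such as one for format and one for accuracy. Xiao et al. (2025) propose two tools for this setting. Beta normalization divides a centered reward by a Beta density evaluated at its pass rate. It recovers REINFORCE with baseline at $(\alpha,\beta)=(1,1)$ and GRPO (Shao et al., 2024) at $(\frac32,\frac32)$. Advantage decomposition normalizes each reward separately and averages the results.

The parameters of BNPO minimize an approximation to the variance of one update with one reward. With several rewards there is a further difficulty. An output that earns partial credit gains probability from worse outputs, and it can crowd out a rare output that earns full credit. The normalizer controls the strength of this effect.

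We determine how much the normalizer can help and how much it can hurt. We consider a tabular softmax policy with exactly one *perfect* output, meaning one that passes every reward. The rewards are *nested* if passing one implies passing all earlier ones, as when an answer counts as correct only if it is well formatted.

Our analysis starts from the different roles of the two Beta parameters. The parameter $\alpha$ amplifies rare successes on a hard reward, which helps the perfect output. The parameter $\beta$ amplifies rare failures on an easy reward, which helps a partially correct output that already dominates. REINFORCE and GRPO balance these effects exactly, so the transition becomes visible only in the larger Beta family.

Our contributions in this model are:

- For nested rewards and fixed $\alpha,\beta\in[1,2)$, we determine the worst-case behavior of the exact gradient flow. It is polynomial, exponential or non-convergent according to the sign of $\alpha-\beta$ (Theorem 1).
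- We extend the polynomial guarantee and the non-convergence example to dynamic parameters in $[1,2]$ that stay on one side of the transition, with a margin (Theorem 2). For the expected update at a fixed group size, the time is exponential and we find the exact constant in the exponent (Theorem 3).
- For non-nested rewards, we prove an exponential sample lower bound against every separate normalization with bounded steps (Theorem 4). Sorting the rewards removes this barrier when $\alpha>\beta$ and the groups are polynomially large (Theorem 5).

## 2 Background

### 2.1 Beta Normalization

Fix one question with a finite set of outputs and rewards $R^{(1)},\dots,R^{(K)}\in\{0,1\}$, where $K\ge2$. Let $p_i$ be the probability that the policy passes reward $i$, and write $\bar p=1-p$. The decomposed advantage is

$$A(o)=\sum_{i=1}^K w_i\,\big(R^{(i)}(o)-p_i\big).\tag{1}$$

BNPO uses the reciprocal Beta densities

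$$w_i=\mathrm B(\alpha^{(i)},\beta^{(i)})\;p_i^{\,1-\alpha^{(i)}}\,\bar p_i^{\,1-\beta^{(i)}}.\tag{2}$$

We absorb its averaging factor $1/K$ into the step size, and set $w_i=0$ when $p_i\in\{0,1\}$. BNPO fits a Beta$(a^{(i)},b^{(i)})$ distribution to the pass rates of reward $i$ across the batch. It then sets $\alpha^{(i)}=1+a^{(i)}/3$ and $\beta^{(i)}=1+b^{(i)}/3$.

### 2.2 Policy Optimization

The policy is $\pi(o)=e^{\theta_o}/Z$, where $Z=\sum_o e^{\theta_o}$. Since $A$ has mean zero under $\pi$, the policy gradient flow is

$$\dot\theta_o=\pi(o)A(o).\tag{3}$$

The sampled algorithm draws a group of $m$ independent outputs with empirical distribution $\hat\pi$. It computes $\hat p_i$, $\hat w_i$ and $\hat A$ from $\hat\pi$. The advantages sum to zero over the group, so the usual on-policy update is

$$\theta_o\leftarrow\theta_o+\eta\,\hat\pi(o)\hat A(o).\tag{4}$$

Both (3) and (4) conserve $\sum_o\theta_o$.

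Conditional on $\hat p_i$, the samples that pass reward $i$ are distributed as $\pi(\cdot\mid R^{(i)}=1)$, and likewise for those that fail. Hence, if $\hat w_i$ depends on the current group only through $\hat p_i$,

$$\mathbb E\big[\hat\pi(o)\hat w_i(R^{(i)}(o)-\hat p_i)\big]=\pi(o)\,\frac{\mathbb E[\hat w_i\hat p_i(1-\hat p_i)]}{p_i\bar p_i}\,(R^{(i)}(o)-p_i).\tag{5}$$

## 3 The Limits of Advantage Decomposition

We first analyze nested rewards with fixed parameters. We then treat dynamic parameters and finite groups. Finally, we turn to rewards that are not nested.

**The phase transition.** Let $P(t)$ be the probability of the perfect output. Consider all instances with $R^{(1)}\ge\dots\ge R^{(K)}$, exactly one perfect output, and $P(0)\ge\varepsilon$. The number of outputs is unrestricted. Define

$$\mathcal F(\varepsilon)=\inf_{\text{instances}}\ \inf_{t\ge0}P(t),\qquad \mathcal T(\varepsilon)=\sup_{\text{instances}}\ \inf\{t:P(t)\ge\tfrac12\}.$$

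The *floor* $\mathcal F$ measures how rare the perfect output can become. It depends only on the path of the flow, not on the speed along it.

All asymptotics are as $\varepsilon\to0$. Constants may depend on fixed parameters such as $K,\alpha,\beta$, but never on the number of outputs. The notation $\tilde\Theta,\tilde O$ hides powers of $\log(1/\varepsilon)$. For $\alpha>\beta$, put

$$\rho=\frac{2-\beta}{\alpha-\beta},\qquad \kappa=\rho^{K-1}.$$

**Theorem 1.** *Let all $K$ nested rewards use the same fixed parameters $\alpha,\beta\in[1,2)$ in the flow (3).*

1. *If $\alpha>\beta$, then $\mathcal F(\varepsilon)=\tilde\Theta(\varepsilon^{\kappa})$ and $\mathcal T(\varepsilon)=\tilde\Theta(\varepsilon^{-(2-\alpha)\kappa})$.*
2. *If $\alpha=\beta$, then $\log(1/\mathcal F(\varepsilon))$ and $\log\mathcal T(\varepsilon)$ are both $\Theta(\varepsilon^{-(2-\alpha)})$.*
3. *If $\alpha<\beta$, then $\mathcal F(\varepsilon)=0$ and $\mathcal T(\varepsilon)=\infty$ for all small $\varepsilon$. For every integer $N>\frac{2-\beta}{\beta-\alpha}$, some instance with $N+2$ outputs has $P(t)\to0$.*

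All proofs are in Appendix A.2. Table 1 lists four cases.

*Table 1: Worst-case behavior of the flow with $K$ nested rewards.*

| $(\alpha,\beta)$ | Floor $\mathcal F$ | Time $\mathcal T$ |
|---|---|---|
| $(\frac32,1)$ | $\tilde\Theta(\varepsilon^{2^{K-1}})$ | $\tilde\Theta(\varepsilon^{-2^{K-2}})$ |
| $(\frac32,\frac32)$, GRPO per reward | $e^{-\Theta(1/\sqrt\varepsilon)}$ | $e^{\Theta(1/\sqrt\varepsilon)}$ |
| $(1,1)$, REINFORCE | $e^{-\Theta(1/\varepsilon)}$ | $e^{\Theta(1/\varepsilon)}$ |
| $(1,\frac32)$ | $0$ | $\infty$ |

**The interpretation of the exponent.** The following picture guides the proof. Let $K=2$, and suppose a well-formatted wrong answer holds most of the probability. Malformed outputs of total probability $x$ push its logit up at a rate of about $x^{2-\beta}$. The perfect output pushes it down at a rate of about $P^{2-\alpha}$.

If the malformed mass is spread over many outputs, their logits barely move, so $P\approx\varepsilon x$ while both shrink. When $\alpha>\beta$, the two rates meet at $P\approx\varepsilon^\rho$. Each further reward allows this process to repeat once more, which gives the exponent $\rho^{K-1}$.

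**Dynamic parameters.** In BNPO the parameters vary over rewards and over time. The relevant comparison is then between $\alpha$ for the hardest reward and $\beta$ for the others.

**Theorem 2.** *Consider the flow with nested rewards and weights (2), where all $\alpha^{(i)},\beta^{(i)}$ are measurable functions of time with values in $[1,2]$. Fix $\alpha,\beta\in[1,2)$.*

1. *Suppose that at all times*
$$\alpha^{(K)}\ge\alpha>\beta\ge\max_{i<K}\beta^{(i)}.\tag{6}$$
*Then on every instance with one perfect output and $P(0)\ge\varepsilon$, we have $\inf_tP(t)=\Omega(\varepsilon^\kappa)$, and $P$ reaches $\frac12$ in time $O(\varepsilon^{-(2-\alpha)\kappa})$.*
2. *If $\alpha<\beta$, there is a single instance on which $P(t)\to0$ for every schedule with $\alpha^{(K)}\le\alpha$ and $\max_{i<K}\beta^{(i)}\ge\beta$ at all times.*

Under the rule of BNPO, the comparison is between $a^{(K)}$ and $\max_{i<K}b^{(i)}$. Its variance-minimizing parameters can therefore fall on either side.

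For example, place our question in a large batch whose other questions have fixed pass rates, with the mean and variance of Beta$(1,2)$ for every reward. One question changes these moments arbitrarily little. The parameters thus stay near $(\frac43,\frac53)$, and part 2 applies. With Beta$(2,1)$, part 1 applies.

**Finite groups.** By (5), the expected update at group size $m$ has the form (3), with a smoothed and bounded weight function. Let $\mathcal F_m$ and $\mathcal T_m$ be the floor and time of this flow.

**Theorem 3.** *For nested rewards, fixed common parameters $\alpha,\beta\in[1,2)$ and fixed $m\ge2$,*

$$\lim_{\varepsilon\to0}\varepsilon\log\frac1{\mathcal F_m(\varepsilon)}=\lim_{\varepsilon\to0}\varepsilon\log\mathcal T_m(\varepsilon)=(K-1)(m-1)^{\beta-\alpha}.$$

The same sign therefore decides whether larger groups help. They reduce the exponent when $\alpha>\beta$ and increase it when $\alpha<\beta$. For the REINFORCE and GRPO normalizers they leave it unchanged.

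**A lower bound for every normalizer.** One might hope to handle non-nested rewards with a richer family than the Beta densities, or with a better rule for adapting them. The next theorem rules this out.

Call the update (4) *separately normalized with bounded steps* if the following hold at every step.

- The group size and step size are chosen from the history.
- Each $\hat w_i\ge0$ is a function of $\hat p_i$, the history, and randomness independent of the current group.
- Each reward satisfies $\eta\hat w_i\hat p_i(1-\hat p_i)\le1$.

The weights may use full knowledge of the instance and the current policy. They may also use the other questions in the batch, as in BNPO. The last condition says that each reward moves at most one unit of logit from failing outputs to passing ones. It holds for (2) when $\eta\le1$ and the parameters lie in $[1,2]$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all small $\varepsilon$, some instance with two non-nested rewards, $\lceil1/\varepsilon\rceil+3$ outputs, one perfect output and $P(0)=\varepsilon$ satisfies both statements below.*

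1. *For any nonnegative, locally integrable weights $w_1(t),w_2(t)$, the flow cannot reach $P\ge\frac12$ without first reaching $P\le e^{-c/\varepsilon}$.*
2. *For any separately normalized update with bounded steps, with probability at least $0.9$, we have $P<\frac12$ throughout the first $e^{c/\varepsilon}$ samples.*

Part 1 includes normalizing the summed reward, which is the case $w_1=w_2$. It also includes gradient-norm clipping and learning-rate schedules.

**Sorting the rewards.** Any reward vector can be made nested by sorting its bits:

$$\tilde R^{(i)}(o)=\mathbf 1\Big[\textstyle\sum_jR^{(j)}(o)\ge i\Big].\tag{7}$$

This is the ordinal decomposition of Patel et al. (2026), applied to the total reward. It preserves both the total reward and the perfect output.

**Theorem 5.** *Fix $1\le\beta<\alpha<2$ and $0<\eta\le1/K$. Consider any $K$ binary rewards with one perfect output and $P(0)\ge\varepsilon$. Run (4) on the sorted rewards, with weights (2) and parameters in $[1,2]$ that satisfy (6) at every step. There is a constant $C$ such that, for $\varepsilon,\delta\in(0,\frac12)$ and*

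$$m\ge C\varepsilon^{-\kappa}\log\frac1{\varepsilon\delta},$$

*the policy reaches $P\ge\frac12$ within $C\varepsilon^{-(2-\alpha)\kappa}$ steps with probability at least $1-\delta$.*

On the instance of Theorem 4, sorting with $(\alpha,\beta)=(\frac32,1)$ thus needs only $\tilde O(\varepsilon^{-3})$ samples. The exponent tends to $1$ as $\alpha\to2$.

## 4 Related Work

Advantage decomposition was proposed by Xiao et al. (2025). GDPO (Liu et al., 2026) also normalizes rewards separately. Its authors observe an early drop in correctness while an easier reward is learned, and they study conditioning one reward on another. Wang et al. (2026) and Yuan et al. (2026) down-weight saturated rewards. The closest method to ours is ODRPO (Patel et al., 2026), which normalizes threshold indicators and shows that the resulting update has a scalar objective. We take (7) from that work. Our results identify which Beta normalizers make it efficient.

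For a single binary reward, Davis and Recht (2025) interpret normalization as ascent on a transform of the pass rate. Heckel et al. (2026) and Tajwar et al. (2026) favor weights that emphasize low pass rates. In that setting the weight changes the relative speed of different questions. Under decomposition it also changes the direction of the update within one question.

Softmax policy gradient converges globally (Agarwal et al., 2021), at a rate governed by the smallest probability of the optimal action during training (Mei et al., 2020a). Our floor is the worst case of this quantity. Slow escape from suboptimal policies is known (Mei et al., 2020b), and Li et al. (2023) prove an exponential lower bound using a staged MDP construction.

The mechanism by which poor actions reinforce a mediocre one is also known; see Shang et al. (2026) and Mei and Osband (2026). The latter remove it by gating individual gradient terms, an update outside the form (1). Our case $\alpha=\beta=1$ is ordinary policy gradient and serves as a reference point. To our knowledge, the transition in $\alpha-\beta$, its exponents, and the lower bound against adaptive reward weights are new.

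## 5 Conclusion

We have determined the worst-case behavior of advantage decomposition for tabular softmax policies with one perfect output and Beta parameters in $[1,2)$. For nested rewards, the exact flow is polynomial precisely when $\alpha>\beta$, a condition that variance minimization does not enforce. For non-nested rewards, no separate normalization with bounded steps avoids an exponential cost. Sorting the rewards, taking $\alpha>\beta$ and using polynomially large groups together give a polynomial sample guarantee.

## Limitations

Our results are worst-case and asymptotic in $\varepsilon$. They concern one question with its own logits, on-policy updates, and no KL penalty or preconditioning. We report no experiments. The bounds in Theorem 1(1) match only up to logarithmic factors, and Theorem 2 does not cover parameters that cross the transition.

Theorem 4(2) does not cover weights that inspect the joint rewards of the current group. One can also avoid the barrier by discarding partial credit, at the price of learning nothing from groups without a perfect output.

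## A Appendix

### A.1 Algorithm

Each step of the algorithm in Theorem 5 is as follows.

1. Sample $m$ outputs from the current policy.
2. Sort the reward bits of each output by (7), and compute their empirical pass rates.
3. Choose parameters in $[1,2]$ that satisfy (6), for example the constants $(\alpha,\beta)$.
4. Compute the advantages by (1) and (2), and update by (4).

### A.2 Proof

Write $\lambda=2-\alpha$ and $\mu=2-\beta$, so that $\lambda,\mu\in(0,1]$. When $\alpha>\beta$, we have $\rho=\mu/(\mu-\lambda)>1$. Let $\theta_*$ be the logit of the perfect output. It never decreases. Differential inequalities are understood almost everywhere.

For parameters in $[1,2]$,

$$|\pi(o)A(o)|\le\sum_iw_ip_i\bar p_i\le K,\tag{8}$$

so the flow exists for all time.

For nested rewards, the *level* of an output is the number of rewards it passes. The advantage at level $j$ is

$$A_j=\sum_{i\le j}w_i\bar p_i-\sum_{i>j}w_ip_i,\tag{9}$$

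which is nondecreasing in $j$.

For Theorems 1 and 3, we remove the constant $\mathrm B(\alpha,\beta)$ by rescaling time. The terms of (9) for exact pass rates are then $G(p_i)$ and $H(p_i)$, where

$$G(p)=p^{\lambda-1}\bar p^{\,\mu}\ \text{ is decreasing},\qquad H(p)=p^\lambda\bar p^{\,\mu-1}\ \text{ is increasing}.$$

#### Proof of Theorem 1

**1. The sign of the advantage when $\alpha>\beta$.** Steps 1 and 2 use only that the weights are nonnegative and satisfy

$$w_i\bar p_i\le2\bar p_i^{\,\mu}\quad(i<K,\ p_i\ge\tfrac12),\qquad w_KP\ge P^\lambda/6.\tag{10}$$

Put $u_j=\bar p_j/P$ and $D=(12K)^{1/(\mu-\lambda)}$.

*Claim.* Consider any distribution with $0<P<1$. If an output of positive probability fails reward $j$ and has positive advantage, then $j\ge2$ and

$$u_j\le1/P\le Du_{j-1}^{\rho}.\tag{11}$$

Level $0$ has nonpositive advantage, so $j\ge2$. If $\bar p_{j-1}>\frac12$, then $u_{j-1}>1$ and $1/P<2u_{j-1}\le Du_{j-1}^\rho$. Otherwise, (9) and (10) give

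$$P^\lambda/6\le2K\bar p_{j-1}^{\,\mu}=2K(u_{j-1}P)^\mu,$$

which rearranges to (11).

**2. The guarantee when $\alpha>\beta$.** Define

$$\Lambda=\max\{2,(12\cdot3^\rho D)^{1/(\rho-1)}\},\qquad\psi_j=(\Lambda u_j)^{\rho^{K-j}},\qquad\Psi=\max_{1\le j\le K}\psi_j.$$

Initially $\Psi\le\Psi_0:=(\Lambda/\varepsilon)^\kappa$. Whenever $P\le\frac12$, we have $\Psi\ge\psi_K\ge1/P$.

Inequality (11) implies $\psi_j<\psi_{j-1}$. Hence, at an index $j$ attaining the maximum, no output failing reward $j$ has a rising logit. For this index $\frac d{dt}\log u_j\le-\dot\theta_*$, and therefore

$$\frac d{dt}\log\Psi\le-\dot\theta_*\le0.$$

It follows that $P\ge1/\Psi_0$ at all times. While $P\le\frac12$, we also have

$$\dot\theta_*\ge w_KP\bar P\ge P^\lambda/12\ge\Psi^{-\lambda}/12,$$

so $\frac d{dt}\Psi^\lambda\le-\lambda/12$. Thus $P$ reaches $\frac12$ by time $12\Psi_0^\lambda/\lambda$.

**3. Recovery time.** This step holds for all $\alpha,\beta\in[1,2)$. Let $d$ be an output of level $K-1$, and put $\zeta=P/\pi(d)$. While $\zeta\le1$, we have $P\le\frac12$ and

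$$\frac d{dt}\log\zeta=PA_K-\pi(d)A_{K-1}\le KPG(P)+H(P)\le(K+2)\zeta^\lambda.$$

Reaching $P\ge\frac12$ requires $\zeta\ge1$. Starting from a value $\zeta<1$, this takes time at least

$$\frac{\zeta^{-\lambda}-1}{\lambda(K+2)}.\tag{12}$$

**4. The hard instance when $\alpha>\beta$.** We make levels $1,\dots,K-1$ grow one after another. Throughout, $\varepsilon$ is sufficiently small.

Put $\ell=\lceil\log^2(1/\varepsilon)\rceil$. Level $j<K$ has $N_j=\ell^{K-1-j}$ outputs, and $N_K=1$. Outputs in one level start with equal logits, so their logits stay equal. Let $z_j$ be the sum of $e^{\theta_o}$ over level $j$, and put $x_j=z_j/Z$. Then

$$N_j\frac d{dt}\log z_j=x_jA_j,\qquad\sum_jx_jA_j=0.\tag{13}$$

Initialize $z_0=M_0:=1/(2\varepsilon)$ and $z_j=v_j:=\ell^{K(K-j)/\lambda}$ for $j\ge1$. Then $P(0)\ge\varepsilon$, $v_K=1$ and $v_j^\lambda=\ell^Kv_{j+1}^\lambda$. For $1\le j<K$, define the targets

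$$M_j=M_{j-1}^{\rho}\,v_j^{1-\rho}.$$

They satisfy $2v_j<M_{j-1}<M_j$, $\log M_j=o(\ell)$ and $M_{K-1}=\tilde\Theta(\varepsilon^{-\kappa})$.

We use the clock $\tau(t)=\int_0^tZ^{-\lambda}$. For $k\ge1$, we have $x_kA_k\le Kx_kG(p_k)\le Kx_k^\lambda$. Hence $z_k^{-\lambda}\ge v_k^{-\lambda}-K\lambda\tau$, and in particular

$$z_k\le2v_k\quad\text{whenever }\tau\le v_k^{-\lambda}/\ell.\tag{14}$$

We show by induction that for $0\le j<K$ there is a time $t_j$ at which

$$z_j=M_j,\qquad z_k\ge v_k\ \ (k>j),\qquad\tau\le v_{j+1}^{-\lambda}/\ell.$$

Take $t_0=0$. Given $t_{j-1}$, (14) shows that $z_j(t_{j-1})\in[v_j,2v_j]$. Let $I$ be the maximal interval starting at $t_{j-1}$ on which

$$v_j/2\le z_j\le M_j,\qquad z_{j-1}\ge M_{j-1}/2,\qquad\tau\le v_{j+1}^{-\lambda}/\ell.$$

*Level $j$ grows.* On $I$, (14) gives $\sum_{k>j}z_k\le4v_{j+1}<z_j$. Therefore $p_j\le2x_j$ and $p_{j+1}<\frac12$, and

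$$\bar p_j\ge\frac{z_{j-1}}{z_{j-1}+2z_j}\ge\frac15\min\{1,M_{j-1}/z_j\}.$$

The function $z^\lambda\min\{1,M_{j-1}/z\}^\mu$ first increases and then decreases, and it equals $v_j^\lambda$ at $z=M_j$. It is thus at least $v_j^\lambda/2$ on $[v_j/2,M_j]$. Consequently,

$$x_jG(p_j)\ge\frac{v_j^\lambda}{20Z^\lambda},\qquad x_j\sum_{i>j}H(p_i)\le2K\Big(\frac{4v_{j+1}}Z\Big)^\lambda\le\frac{8K}{\ell^K}\,\frac{v_j^\lambda}{Z^\lambda}.$$

By (9) and (13),

$$\frac d{d\tau}\log z_j\ge\frac{v_j^\lambda}{40N_j}.$$

In particular $A_j>0$, so every $z_k$ with $k\ge j$ increases on $I$.

*The clock constraint stays strict.* Integrating the last inequality and using $N_j\le\ell^{K-2}$ gives

$$\tau\le(1+40\ell^{K-2}\log M_j)\,v_j^{-\lambda}<v_{j+1}^{-\lambda}/\ell.$$

*Level $j-1$ stays large.* On $I$ we have $x_{j-1}A_{j-1}\ge-\sum_{k\ge j}x_kA_k$. This is immediate if $A_{j-1}\ge0$. Otherwise all lower levels have negative advantage, and it follows from (13). Integrating gives

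$$\log\frac{M_{j-1}}{z_{j-1}}\le\frac{N_j(\log M_j+K)}{N_{j-1}}=\frac{\log M_j+K}{\ell}<\log2.$$

*The stage ends.* By Step 2, $Z=z_K/P\le2\Psi_0$ on $I$. The clock thus advances at a rate bounded below, so $I$ is bounded. The only constraint that can end it is $z_j=M_j$. This completes the induction.

We have $P<\frac12$ up to time $t_{K-1}$. At that time $P\le z_K/z_{K-1}\le2/M_{K-1}$. Level $K-1$ has one output, so (12) applies. Together with Step 2, this proves part 1.

**5. The guarantee when $\alpha=\beta$.** Define

$$\sigma=\theta_*(t)-\theta_*(0),\qquad S=\sum_o\big(\theta_o(t)-\theta_o(0)\big)_+,\qquad\mathcal D=\{o:\theta_o(t)\le\theta_o(0)\}.$$

The definitions and the conservation of logits give

$$\sigma\le S,\qquad P\ge\varepsilon e^{-S},\qquad\pi(\mathcal D)\le\frac{Pe^{-\sigma}}\varepsilon,\qquad\dot S=-\sum_{o\in\mathcal D}\pi(o)A(o).\tag{15}$$

Let $d_i$ be the probability of the outputs in $\mathcal D$ that fail reward $i$. Since $d_i\le\bar p_i$, this reward contributes at most $d_iH(p_i)\le d_i^{\,\mu}$ to $\dot S$. As $\mu=\lambda$, we obtain $\dot S\le K\pi(\mathcal D)^\lambda$.

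While $P\le\frac12$, we have $\dot\sigma\ge P^\lambda/2$. Hence

$$\dot S\le2K\varepsilon^{-\lambda}e^{-\lambda\sigma}\dot\sigma,\qquad\text{so}\qquad S\le S_0:=2K\varepsilon^{-\lambda}/\lambda.$$

Thus $P\ge\varepsilon e^{-S_0}$ until $P$ reaches $\frac12$. Since $\sigma\le S_0$, it does so by time $2S_0(e^{S_0}/\varepsilon)^\lambda$. Restarting the argument covers any later excursion below $\frac12$.

**6. The hard instance when $\alpha=\beta$.** The *decoy instance* has $N$ outputs of level $0$ with common logit $\theta_0$ and total probability $x$. It also has one output $d$ of level $K-1$ with probability $y$, and the perfect output. Put $g=x\sum_{i<K}w_i$ and $h=Pw_K$. For any weights,

$$\dot\theta_d=y(g-h),\qquad\dot\theta_*=Pg+\bar Ph,\qquad N\dot\theta_0=-(1-x)g-xh.\tag{16}$$

Write $s=\theta_d(t)-\theta_d(0)$. By conservation, $\theta_0$ has fallen by $(s+\sigma)/N$.

Start from $x=\frac14$ and $P=\varepsilon$. Take $N\ge L+1$, with $L$ chosen below. While $0\le s\le L$ and $\sigma\le1$, we have $y\ge\frac12$ and $P/x\le4e^2\varepsilon$. Since $g\ge x^\lambda$ and $h\le2P^\lambda$, equation (16) gives, for small $\varepsilon$,

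$$\dot s\ge g/4,\qquad\dot\sigma\le C\varepsilon^\lambda\dot s,$$

where $C$ does not depend on $L$.

Choose $L=\varepsilon^{-\lambda}/(2C)$, so that $\sigma\le\frac12$ on this interval. All logits are bounded there, so $g$ is bounded below and $s$ reaches $L$. Up to that time $P<\frac12$, and at that time $P\le P/y\le e^{-L}$. With (12) and Step 5, this proves part 2.

**7. Non-convergence when $\alpha<\beta$.** Use the decoy instance with $N>\mu/(\lambda-\mu)$. This step needs only

$$g\ge x^\mu/6,\qquad0\le h\le2P^\lambda\quad(P\le\tfrac12).\tag{17}$$

Put $\xi=x/y$, $\zeta=P/y$ and $r=\zeta^\lambda/\xi^\mu$. Consider the region $\xi,\zeta,r<\delta$. In it, $y\ge1-2\delta$ and $h/g\le12\delta$. Equation (16) gives

$$\frac{d\log\xi}{dt}=-\Big(1+\frac1N+O(\delta)\Big)g,\qquad\frac{d\log\zeta}{dt}=-(1+O(\delta))g,$$

$$\frac{d\log r}{dt}=-\Big(\lambda-\mu-\frac\mu N+O(\delta)\Big)g.$$

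For a small fixed $\delta$, all three derivatives are negative, so the region is invariant. The bound $g\ge(y\xi)^\mu/6$ forces $\xi\to0$. Then $\zeta^\lambda\le\delta\xi^\mu\to0$, so $P\to0$. Also $P<\delta<\frac12$ throughout.

The initialization $x=\delta/4$, $P=\varepsilon$ lies in the region for all small $\varepsilon$. This proves part 3. ∎

#### Proof of Theorem 2

For parameters in $[1,2]$, the Beta function lies in $[\frac16,1]$. Moreover, for $\gamma\in[1,2]$, we have $p^{1-\gamma}\ge1$ always and $p^{1-\gamma}\le2$ when $p\ge\frac12$.

Under (6), the weights (2) therefore satisfy (10), and Steps 1 and 2 above prove part 1. Under the hypotheses of part 2, they satisfy (17), and Step 7 applies. The instance in that step does not depend on the schedule. ∎

#### Proof of Theorem 3

**1. The smoothed weight.** By (5), the flow has $w_i=W(p_i)$, where

$$W(p)=\sum_{k=1}^{m-1}\binom mk\Big(\frac km\Big)^\lambda\Big(1-\frac km\Big)^\mu p^{k-1}\bar p^{\,m-k-1}.$$

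This polynomial is positive on $[0,1]$, and $W(1)/W(0)=(m-1)^{\beta-\alpha}$. Furthermore,

$$pW(p)=\sum_{k=0}^{m-1}\binom{m-1}kH(k/m)\,p^k\bar p^{\,m-1-k}\le H(1-1/m)=W(1).$$

Put $\Gamma=(K-1)W(1)/W(0)$, which is the claimed limit.

**2. The guarantee.** Any time with $P<\varepsilon$ lies in an interval that starts at $P=\varepsilon$ and on which $P\le\varepsilon$. On this interval,

$$-A(o)\le(K-1)W(1)+O(\varepsilon),\qquad A_K\ge W(0)-O(\varepsilon).$$

Apply (15) from the start of the interval. It gives $\dot S\le(\Gamma/\varepsilon+O(1))e^{-\sigma}\dot\sigma$. Hence $\mathcal F_m\ge\varepsilon e^{-\Gamma/\varepsilon-O(1)}$.

While $P\le\frac12$, all advantages are bounded and $A_K$ is bounded away from zero. The same argument from time zero gives $\sigma\le S=O(1/\varepsilon)$. Since $\dot\sigma=\Omega(\mathcal F_m)$, we obtain $\mathcal T_m=O(1/(\varepsilon\mathcal F_m))$.

**3. The hard instance.** Fix $\delta\in(0,\frac12)$, and allow constants to depend on it. Use the decoy instance with $y(0)=\delta$, $P(0)=\varepsilon$ and $N=\lceil\varepsilon^{-2}\rceil$. Put $L=(1-\delta)^3\Gamma/\varepsilon$.

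While $0\le s\le L$ and $\sigma\le\log(1/\delta)$, the logit $\theta_0$ changes by $O(\varepsilon)$. Therefore

$$\frac Px=(1+O(\varepsilon))\frac{\varepsilon e^\sigma}{1-\delta},\qquad x+P=O(e^{-s}),\qquad\frac1y=1+O(e^{-s}).$$

Here $g=(K-1)xW(1-x)$ and $h=PW(P)=O(\varepsilon)g$, so $s$ increases. By (16),

$$\frac{d\sigma}{ds}=\frac{\varepsilon e^\sigma}{(1-\delta)\Gamma}\big(1+O(\varepsilon)+O(e^{-s})\big).$$

Integrating gives $1-e^{-\sigma}\le(1-\delta)^2+O(\varepsilon)<1-\delta$. The constraint on $\sigma$ thus stays strict. As in Step 6 of the proof of Theorem 1, $s$ reaches $L$ with $P<\frac12$ throughout, and then $\zeta=P/y\le e^{-L}$.

Bounded weights give $\frac d{dt}\log\zeta\le CP\le C\zeta$, so recovery takes time $\Omega(e^L)$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

#### Proof of Theorem 4

**1. The instance.** Output $1$ passes only the first reward, and output $2$ passes only the second. Each has probability $\frac14$. The perfect output has probability $\varepsilon$. The remaining probability is spread evenly over $N=\lceil1/\varepsilon\rceil$ *bad* outputs that fail both rewards.

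Normalize $Z(0)=1$ and write $Y_o=e^{-\theta_o}$. Define

$$X=Y_1+Y_2+\tfrac12(1/\varepsilon-Y_*),\qquad L=\sum_{b\text{ bad}}\big(\theta_b(0)-\theta_b\big),\qquad L_0=\frac1{1000\,\varepsilon}.$$

All three terms of $X$ are nonnegative, $X(0)=8$, and $L$ is nondecreasing.

Suppose $X<1/(4\varepsilon)$. Then $Y_*>1/(2\varepsilon)>Y_1$, so $P<\frac12$ and $\theta_*$ has risen by less than $\log2$. If also $L\ge L_0$, conservation shows that $\theta_1+\theta_2$ has risen by at least $L_0-\log2$. In that case

$$P\le e^{\theta_*-(\theta_1+\theta_2)/2}\le8\sqrt2\,\varepsilon\,e^{-L_0/2}\le e^{-L_0/2}.\tag{18}$$

It remains to show that $X$ stays small until $L$ reaches $L_0$.

**2. The flow.** We have $\dot Y_o=-A(o)/Z$. For any weights and any bad output $b$,

$$A(1)+A(2)=A(*)+A(b).$$

Hence $Y_1+Y_2-Y_*-Y_b$ is constant. The bad logits stay equal, so while $L\le L_0$,

$$X\le8+Y_b(0)(e^{L/N}-1)\le8+8L<\frac1{4\varepsilon}.$$

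Thus $P$ cannot reach $\frac12$ before $L=L_0$, at which time (18) holds. This proves part 1.

**3. One sampled step.** Condition on the history, and put $t_i=\mathbb E[\eta\hat w_i\hat p_i(1-\hat p_i)]$. The change in $\theta_1$ is $U-V$, where $U$ comes from the first reward and $V$ from the second. Bounded steps give $U,V\in[0,1]$. By (5),

$$\mathbb EU=\pi(1)t_1/p_1,\qquad\mathbb EV=\pi(1)t_2/\bar p_2.$$

On $[0,1]^2$ we have $e^{V-U}-1\le2V-U/2$. Therefore

$$\mathbb E\Delta Y_1\le\frac1Z\Big(\frac{2t_2}{\bar p_2}-\frac{t_1}{2p_1}\Big),$$

and symmetrically for $Y_2$. Since $-\Delta Y_*\le Y_*\Delta\theta_*$, we also have $-\mathbb E\Delta Y_*\le Z^{-1}\sum_it_i/p_i$. The terms in $t_i/p_i$ cancel, leaving

$$\mathbb E\Delta X\le\frac2Z\sum_i\frac{t_i}{\bar p_i},\qquad\text{whereas}\qquad\mathbb E\Delta L=\frac{\sum_be^{\theta_b}}Z\sum_i\frac{t_i}{\bar p_i}.$$

While $L<L_0$, Jensen's inequality gives $\sum_be^{\theta_b}\ge(\frac12-\varepsilon)e^{-L/N}\ge\frac14$. Hence $\mathbb E\Delta X\le8\,\mathbb E\Delta L$.

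**4. The number of samples.** Let $\nu$ be the first step at which $L\ge L_0$. Each step increases $L$ by at most $2$. Thus $X+8(L_0+2-L)$, stopped at $\nu$, is a nonnegative supermartingale that dominates $X$. Its initial value is $24+8L_0$. The maximal inequality gives, for small $\varepsilon$,

$$\Pr\Big[\sup_{t\le\nu}X\ge\frac1{4\varepsilon}\Big]\le4\varepsilon(24+8L_0)\le0.05.$$

Outside this event, $P<\frac12$ through step $\nu$, and forever if $\nu=\infty$. If $\nu<\infty$, then (18) holds at step $\nu$.

A group without the perfect output leaves $\theta_*$ unchanged and raises no bad logit. By conservation, it cannot lower $\theta_1+\theta_2$. So (18) persists until the perfect output is next sampled. By a union bound, it appears among the next $e^{L_0/2}/20$ samples with probability at most $0.05$. This proves part 2. ∎

#### Proof of Theorem 5

Use $u_j,\psi_j,\Psi,\Psi_0,\Lambda$ from the proof of Theorem 1, computed for the sorted rewards. Consider a step with $P<\frac12$ and $\Psi\le\Psi_0$. Then $1\le1/P\le\Psi\le\Psi_0$.

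**1. Concentration.** Call the group *good* if

$$|\hat P-P|\le P/2\qquad\text{and}\qquad1-\hat p_j\le\tfrac32\max\{\bar p_j,P/\Lambda\}\quad\text{for all }j.$$

By the multiplicative Chernoff bounds, this fails with probability at most $(K+2)e^{-m/(12\Lambda\Psi_0)}$. For a good group, $\hat u_j\le3\max\{u_j,1/\Lambda\}$.

The empirical weights satisfy (8) and (10). Hence every logit moves by at most $1$, and

$$1\ge\Delta\theta_*\ge\eta\hat P^\lambda(1-\hat P)/6\ge\eta\Psi^{-\lambda}/48.$$

**2. Decrease of the potential.** Fix $j$, and use a superscript $+$ for values after the step. If no output failing reward $j$ gains logit, then $\psi_j^+\le\psi_je^{-\Delta\theta_*}$.

Otherwise, apply (11) to $\hat\pi$. It gives $j\ge2$ and

$$u_j\le\frac1P\le\frac3{2\hat P}\le\frac32\,3^\rho D\max\{u_{j-1},1/\Lambda\}^\rho.$$

Since $u_j^+\le eu_j$ and $\Lambda^{\rho-1}\ge12\cdot3^\rho D$, we get

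$$\Lambda u_j^+\le e^{-1}\max\{\Lambda u_{j-1},1\}^\rho.$$

Thus $\psi_j^+\le e^{-1}\max\{\psi_{j-1},1\}\le\Psi/e$.

Combining the two cases gives $\Psi^+\le\Psi e^{-\Delta\theta_*}$. Using $e^{-z}\le1-z/2$ on $[0,1]$, we conclude that

$$(\Psi^+)^\lambda\le\Psi^\lambda-\lambda\eta/96.$$

**3. The number of steps.** Put $n=\lceil96\Psi_0^\lambda/(\lambda\eta)\rceil$. Since $\Psi>0$, the run cannot begin with $n$ good steps that all start from $P<\frac12$. Take

$$m\ge12\Lambda\Psi_0\log\frac{(K+2)n}\delta.$$

A union bound over the first group that is not good shows that $P$ reaches $\frac12$ within $n$ steps with probability at least $1-\delta$. Substituting $\Psi_0=(\Lambda/\varepsilon)^\kappa$ gives the stated bounds. ∎
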